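\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Pareto Regret Frontier under Arbitrary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which comparator-dependent regret bounds are attainable in adversarial online learning when the observation model is arbitrary. We answer this for every finite partial monitoring game in which the adversary can cancel the effect of any outcome. This holds, for instance, whenever the set of reward vectors is closed under $r\mapsto 1-r$. A profile of regret bounds is attainable essentially if and only if every announced sequence of outcome distributions admits a non-adaptive schedule of behavior policies that is cheap and covers all comparators. With $n$ rounds and $N$ comparators, the upper and lower bounds differ by a factor $O(\log^4(nN))$, with no other dependence on the game. The lower bound applies to expected regret against adaptive adversaries, and the upper bound holds with high probability for all comparators at once. As consequences, we obtain explicit frontiers for all random feedback graphs, with or without self-loops, for linear observation models, and for bandits that combine on-policy and off-policy feedback.
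\end{abstract}

\section{Introduction}
The minimax regret summarizes an online learning problem in one number, although some comparators are much easier to compete with than others. A more informative object is the set of all functions $B$ such that a single algorithm has regret at most $B(\pi)$ against every comparator $\pi$. The lower boundary of this set is the \emph{Pareto regret frontier}. It describes how much must be conceded to some comparators in return for a better guarantee against others.

Our starting point is the work of \citet{GPN22} on off-policy feedback, where the learner sees only the rewards of a fixed behavior policy. They bound the regret against each comparator in terms of how well the behavior policy covers it, and they ask for the Pareto frontier. They also point out that their model is a partial monitoring game, specifically a feedback graph without self-loops. Behind their question is therefore a more general one: how does the observation model determine the frontier? In general, the learner's actions also affect what it observes. Coverage of one comparator must then be bought with exploration, which adds to the regret against all the others.

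Our main contribution is an answer, up to logarithmic factors, that makes no assumption on the observation model. Imagine that the outcome distributions of all rounds are announced, and that we must check the announcement with a schedule of behavior policies fixed in advance. We call $B$ \emph{coverable} if there is always a schedule with two properties. Under the announcement, its regret against each $\pi$ is at most $B(\pi)$. Moreover, its data reveal whether $\pi$ has been undervalued by more than $B(\pi)$ plus its announced suboptimality. We prove that
\[
B\text{ achievable}\ \Longrightarrow\ O(1)\cdot B\text{ coverable},\qquad
B\text{ coverable}\ \Longrightarrow\ O(\log^4(nN))\cdot B\text{ achievable}.
\]
The only structural assumption concerns the rewards, and it holds in the usual setting where the adversary may choose them freely. Thus off-policy coverage determines what is possible even for a fully interactive learner facing an adaptive adversary.

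The closest earlier results concern the minimax regret, that is, constant $B$. \citet{BFPRS14} classify finite partial monitoring games by their rate in $n$, with game-dependent constants. \citet{Lat22} shows that an information ratio determines the exponent of $n$ in every game with finitely many actions. \citet{FRSS22} give a finite-time upper bound through the decision-estimation coefficient (DEC) of the convex hull of the model class. Their lower bound uses a localized DEC, involves the tails of the regret, and requires that rewards be observed. \citet{Lat22} raises the problem of finding a theory that handles large action sets, game-dependent quantities and expected regret together. Our theorem provides one for the games we consider, and it does so for every $B$.

Sharper results are known for particular observation models. \citet{Koo13} studies the Pareto frontier under full information, and \citet{Lat15} determines it for multi-armed bandits. For feedback graphs, \citet{ACDK15} find the minimax rates at large horizons, \citet{EFHC22} study random graphs, and \citet{KC23} treat all horizons when every vertex has a self-loop. \citet{DEC25} give instance-dependent upper bounds for adversarial linear partial monitoring. For graphs and for linear observations, our criterion reduces to a single inequality involving a coverage ratio, which describes the whole frontier at every horizon. Comparator-dependent coverage ratios are also familiar from pessimistic offline reinforcement learning \citep{JYW21,RZMJR21}.

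Several of our tools are borrowed. The minimax step of the algorithm is a form of exploration by optimization \citep{LS20,LG21}, in the high-probability Hellinger version of \citet{FRSS22}, combined with fixed share \citep{HW98}. Measuring estimation error over a Hellinger ball follows \citet{DL91} and, in decision making, \citet{FGH23}. We schedule exploration with the online load-balancing rule of \citet{AAFPW97}. Financing risk out of past gains is an idea from \citet{EKMW08} and \citet{OP16}. The main difference from the DEC approach is that each comparator gets its own price for information, which grows as that comparator falls behind. Our lower bound shows that these prices are the right ones.

\paragraph{Notation.} We write $\Delta_{\mathcal S}$ for the probability simplex over a finite set $\mathcal S$, and identify elements of $\mathcal S$ with point masses. We use $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Inequalities between vectors are coordinatewise. Constants hidden by $O(\cdot)$ are absolute.

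\section{Preliminaries}
A \emph{game} consists of finite sets of actions $\A$, outcomes $\Z$ and signals $\Y$, a reward function $r:\A\times\Z\to[0,1]$, a signal kernel $\Phi(y|a,z)$, and a set $\Pi\subset\Delta_\A$ of $N$ comparators. The game and the horizon $n$ are known. Round $t\in[n]$ proceeds as follows:
\begin{enumerate}
\item The adversary chooses an outcome $Z_t\in\Z$.
\item The learner draws $A_t\sim\pi_t$, where $\pi_t\in\Delta_\A$ is a function of its past actions and signals.
\item The learner earns $r(A_t,Z_t)$ and observes only $Y_t\sim\Phi(\cdot|A_t,Z_t)$.
\end{enumerate}
As in \citet{GPN22}, the adversary is adaptive. It may randomize and use all past outcomes, actions and signals. A learner with private memory can be put in the above form without changing its expected regret, by taking $\pi_t$ to be the conditional law of $A_t$ given the past actions and signals.

We extend $r$ and $\Phi$ linearly to distributions $p\in\Delta_\A$ and $\mu\in\Delta_\Z$, and write $r_p=r(p,\cdot)\in[0,1]^\Z$. The regret against $\pi\in\Pi$ is
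\[
\Reg(\pi)=\sum_{t=1}^n\bigl(r(\pi,Z_t)-r(\pi_t,Z_t)\bigr).
\]
A \emph{target} is a function $B:\Pi\to[1,\infty)$. It is \emph{achievable} if some learner has $\E[\Reg(\pi)]\le B(\pi)$ for all $\pi\in\Pi$ and all adversaries.

The cost and the informativeness of a policy $p$ are measured by
\[
g_\mu(p)=\max_a r(a,\mu)-r(p,\mu),\qquad
H_p(\mu',\mu)=\sum_{a,y}p(a)\Bigl(\sqrt{\Phi(y|a,\mu')}-\sqrt{\Phi(y|a,\mu)}\Bigr)^2 .
\]
The \emph{gap} $g_\mu(p)\in[0,1]$ is convex in $\mu$. We let $a_\mu$ denote an action with zero gap. The squared Hellinger distance $H_p$ is linear in $p$ and jointly convex in $(\mu',\mu)$, and $\sqrt{H_p}$ satisfies the triangle inequality.

\begin{definition}
A game is \emph{balanced} if for every $z\in\Z$ there is $\mu_z^\circ\in\Delta_\Z$ with $\mu_z^\circ(z)\ge1/2$ under which all comparators have zero gap.
\end{definition}

This condition does not involve $\Phi$. It holds whenever each outcome $z$ has a partner $z'$ with $r(\cdot,z')=1-r(\cdot,z)$. Examples include $K$ arms with unrestricted rewards and any feedback function, and contextual bandits with any finite policy class. Fixed-horizon episodic Markov decision processes with unrestricted rewards are also balanced, whether the transitions are known or adversarial. An example of an unbalanced game is guessing which one of three labels is correct.

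Our criterion is the following. A \emph{scenario} is a deterministic sequence $\mu_1,\dots,\mu_n\in\Delta_\Z$. It gives each comparator the \emph{budget}
\[
\beta_t(\pi)=B(\pi)+\sum_{s\le t}g_{\mu_s}(\pi).
\]

\begin{definition}\label{def:cov}
A target $B$ is \emph{coverable} if for every scenario there are behavior policies $p_1,\dots,p_n\in\Delta_\A$ and baselines $b_1,\dots,b_n\in[-1,2]^\Z$ such that, for all $t\in[n]$, $\pi\in\Pi$ and $\mu'_1,\dots,\mu'_t\in\Delta_\Z$,
\begin{align}
\sum_{s\le t}\bigl(r(\pi,\mu_s)-r(p_s,\mu_s)\bigr)&\le B(\pi),\label{eq:cost}\\
\sum_{s\le t}\ip{r_\pi-b_s}{\mu'_s-\mu_s}&\le\beta_t(\pi)
\qquad\text{whenever}\quad\sum_{s\le t}H_{p_s}(\mu'_s,\mu_s)\le1 .\label{eq:cover}
\end{align}
\end{definition}

Condition~\eqref{eq:cost} says that the schedule is cheap. Condition~\eqref{eq:cover} says that it covers $\pi$: any change of scenario that raises the value of $\pi$ by more than its budget is statistically visible. The baselines are shared by all comparators, since errors that affect every comparator equally are harmless. The definition involves no learner and no interaction. For each scenario, it is a convex feasibility problem in $(p_s,b_s)_s$.

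\section{Algorithm and main results}
We first give the algorithm and the characterization for arbitrary feedback. Section~\ref{sec:explicit} makes the criterion explicit for graphs and linear observations, and Section~\ref{sec:hybrid} solves it for a learner with both on-policy and off-policy feedback.

\subsection{Arbitrary feedback}
Given a target $B$ and $\delta\in(0,1]$, set
\[
L=\log_2\frac{4nN}{\delta}\ge2,\qquad \eta=\frac1{16L},\qquad \alpha=\frac1{32L^2},\qquad D=3072L^3,\qquad \eps=\frac1{6DL}.
\]
For each comparator, the algorithm maintains a running budget $\gamma_t(\pi)\ge1$ and an accumulated load $\Lambda_t(\pi)\ge0$. It also maintains a scalar wealth $W_t\ge1$ and a belief $q_t\in\Delta_\Pi$.

Suppose that $\mu$ is a forecast of the outcome in round $t$. A behavior policy $p$ and a baseline $b\in[-1,2]^\Z$ place on $\pi$ the \emph{load}
\begin{equation}\label{eq:load}
\ell_t(\pi;\mu,p,b)=\frac{\eps\, g_\mu(p)}{\gamma_t(\pi)}+\max_{\mu'\in\Delta_\Z}\left\{\frac{\ip{r_\pi-b}{\mu'-\mu}}{6\gamma_t(\pi)}-H_p(\mu',\mu)\right\}.
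\end{equation}
Both terms lie in $[0,1]$. The first charges for exploration and the second for lack of coverage. Let $(p_t^\mu,b_t^\mu)$ minimize $\sum_\pi e^{\eta\Lambda_t(\pi)}\ell_t(\pi;\mu,p,b)$, and let $\ell_t^\mu(\pi)$ be the resulting load. The policy associated with the forecast is
\[
\rho_t^\mu=(1-\alpha)\,a_\mu+\alpha\, p_t^\mu .
\]

A \emph{plan} is a triple $(\mu,\sigma,u)$ consisting of a forecast $\mu\in\Delta_\Z$, a bit $\sigma\in\{0,1\}$, and an update rule. The update rule assigns to each pair $(a,y)$ a belief $u(\cdot|a,y)\in\Delta_\Pi$ with all entries at least $1/(2nN)$. A plan promises each comparator an instantaneous regret of at most
\[
U_t(\pi)=-g_\mu(\pi)+\frac{\alpha}{\eps}\,\gamma_t(\pi)\,\ell_t^\mu(\pi)+2\sigma\left(\frac{\gamma_t(\pi)}{W_t}-1\right).
\]
The last term lets the algorithm concede regret to comparators with large budgets, provided it gains on those with small budgets. A promise may be broken only if the belief in the affected comparator tends to increase. To express this, we set the price of information to $\Gamma_t(\pi)=48(\gamma_t(\pi)+W_t)/\alpha$ and define, for each plan,
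\[
F_t(\pi,z)=r(\pi,z)-r(\rho_t^\mu,z)-U_t(\pi)
+\Gamma_t(\pi)\left(\sum_{a,y}\rho_t^\mu(a)\Phi(y|a,z)\sqrt{\frac{q_t(\pi)}{u(\pi|a,y)}}-1-\frac1n\right).
\]
Algorithm~\ref{alg} plays a mixture of plans that makes all these quantities nonpositive. Lemma~\ref{lem:minimax} shows that such a mixture exists.

\begin{algorithm}
\caption{Coverage balancing}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} target $B$, confidence parameter $\delta$
\STATE set $\gamma_1=B$, $\Lambda_1=0$, $W_1=1$, and let $q_1$ be uniform
\FOR{$t\gets1,\dots,n$}
\STATE find a finitely supported distribution $\xi_t$ over plans with $\E_{\xi_t}[F_t(\pi,z)]\le0$ for all $\pi,z$
\STATE draw $A_t$ from $\pi_t=\E_{\xi_t}[\rho_t^\mu]$ and observe $Y_t$
\STATE set $q_{t+1}=\E_{\xi_t}[\rho_t^\mu(A_t)\,u(\cdot|A_t,Y_t)]\,/\,\pi_t(A_t)$
\STATE set $\gamma_{t+1}=\gamma_t+\eps\,\E_{\xi_t}[g_\mu]$, \ $\Lambda_{t+1}=\Lambda_t+\E_{\xi_t}[\ell_t^\mu]$, \ $W_{t+1}=W_t+2\E_{\xi_t}[\sigma]/D$
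\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
The following hold for every balanced game, every horizon $n$ and every target $B$.
\begin{enumerate}
\item[(i)] If $B$ is achievable, then $12960\,B$ is coverable.
\item[(ii)] If $B$ is coverable, then against every adversary, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Reg(\pi)\le 18432\,L^4\,B(\pi)\qquad\text{for all }\pi\in\Pi .
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:analysis}, and we have not optimized the constants. Since $\Reg(\pi)\le n$, taking $\delta=1/n$ in (ii) shows that $O(L^4)B$ is achievable. The achievable and coverable targets therefore coincide up to logarithmic factors, however many actions, outcomes and signals there are.

Two consequences do not involve unequal targets at all. First, the smallest coverable constant determines the minimax regret of every balanced game at every horizon, up to a factor $O(L^4)$ and an additive $O(L^4)$. Second, any bound on the expected regret against adaptive adversaries can be turned into a high-probability bound that holds uniformly over comparators, at the same price.

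\subsection{Feedback graphs and linear observations}\label{sec:explicit}
In two standard families of balanced games, scenarios and baselines can be replaced by an explicit \emph{coverage ratio} $C_p(\pi,\pi')$.

In a \emph{graph game}, $\Pi\subseteq\A=[K]$, $\Z=\{0,1\}^K$ and $r(a,z)=z_a$. Playing $a$ draws a set $S\subseteq[K]$ from a known law $Q_a$, and reveals $S$ and $(z_i)_{i\in S}$. The set need not contain $a$. Let $o_p(i)=\sum_ap(a)Q_a(i\in S)$ be the probability of observing arm $i$. We put $C_p(i,i)=0$ and
\[
C_p(i,j)=\max_{k\in\{i,j\}}\frac1{o_p(k)+1/n}\qquad(i\ne j).
\]
Allowing rewards in $[0,1]$ does not change which targets are achievable, since the learner can round its observations at random.

In a \emph{linear game}, $\Z=-\Z\subset\mathbb R^d$ has convex hull $\Theta$, and $r(a,z)=(1+\ip{x_a}{z})/2$. Playing $a$ reveals a feature vector $\varphi$ drawn from a known finitely supported law $Q_a$, together with a Bernoulli variable of mean $(1+\ip{\varphi}{z})/2$. All these inner products lie in $[-1,1]$. With $x_\pi=\sum_a\pi(a)x_a$ and $V(p)=\sum_ap(a)\E_{Q_a}[\varphi\varphi^{\mathsf T}]$, we put
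\[
C_p(\pi,\pi')=\max_{v\in\Theta}\frac{\ip{x_\pi-x_{\pi'}}{v}^2}{v^{\mathsf T}V(p)v+1/n}.
\]
When $V(p)$ is invertible, this is at most $\|x_\pi-x_{\pi'}\|^2_{V(p)^{-1}}$.

We say that $B$ satisfies the \emph{design condition} if for every $\mu\in\Delta_\Z$ there is $p\in\Delta_\A$ such that, with $\beta(\pi)=B(\pi)+ng_\mu(\pi)$,
\begin{equation}\label{eq:design}
n\,g_\mu(p)\le\beta(\pi)\qquad\text{and}\qquad\sqrt{n\,C_p(\pi,\pi')}\le\beta(\pi)+\beta(\pi')\qquad\text{for all }\pi,\pi'\in\Pi .
\end{equation}

\begin{theorem}\label{thm:explicit}
Consider a graph game or a linear game. If $B$ is achievable, then $5184\,B$ satisfies the design condition. If $B$ satisfies the design condition, then $48(\lceil\log_2n\rceil+2)B$ is coverable. In that case, Algorithm~\ref{alg} run with this target has $\Reg(\pi)=O(L^5)B(\pi)$ for all $\pi$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:explicit}. For an example without self-loops on the comparators, suppose that one action outside $\Pi$ reveals everything and all other actions reveal nothing. Let $B_1\le B_2$ be the two smallest targets, with $B_1\le n$. The learner can always afford probability $B_1/n$ on the revealing action. It cannot afford more when that action pays $0$ and all others pay $1$. So \eqref{eq:design} amounts to $B_1+B_2\ge n/\sqrt{B_1+1}$, and the frontier is $B_1B_2^2\approx n^2$. The familiar rate $n^{2/3}$ is one point on this curve.

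For a second example, suppose that the observations do not depend on the learner's action. Then $p=a_\mu$ is the best choice and the worst $\mu$ has zero gaps, so \eqref{eq:design} becomes
\[
B(\pi)+B(\pi')\ge\sqrt{nC(\pi,\pi')}.
\]
In the $K$-armed model of \citet{GPN22} with a known behavior policy $\pi_B$, this holds for $B(i)=\min\{n,\sqrt{n/\pi_B(i)}\}$. By linearity and Jensen's inequality, the regret against every mixed comparator $\pi^*$ is then at most $\sqrt{n\sum_i\pi^*(i)/\pi_B(i)}$ up to logarithmic factors, as they conjectured. Conversely, every achievable target is at least a constant multiple of this $B$ on all arms except possibly the one with the smallest target.

\subsection{Combining on-policy and off-policy feedback}\label{sec:hybrid}
Now consider $K\ge2$ arms, all of them comparators. The learner observes its own reward and also the reward of an arm drawn from a known policy $\pi_B$. Write $B_i=B(i)$, label the arms so that $B_1$ is smallest, and let
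\[
\mathcal U(B)=\Bigl\{j\ne1:\ B_j^2<\frac{n}{\pi_B(j)+1/n}\Bigr\}
\]
be the set of arms that $\pi_B$ does not cover well enough for their targets.

\begin{corollary}\label{cor:hybrid}
Up to the factors in Theorem~\ref{thm:explicit} and absolute constants, the achievable targets are those that satisfy
\begin{equation}\label{eq:hybrid}
\sum_{j\in\mathcal U(B)}\frac n{B_j}\le B_1 .
\end{equation}
Precisely, \eqref{eq:hybrid} for $B$ implies the design condition for $2B$, and the design condition for $B$ implies \eqref{eq:hybrid} for $5B$.
\end{corollary}

This has the form of the bandit frontier of \citet{Lat15}, with the covered arms removed from the sum. Off-policy data on an arm therefore either remove its exploration cost or leave that cost essentially unchanged. The proof is in Appendix~\ref{app:hybrid}.

\section{Analysis}\label{sec:analysis}
This section contains the complete proof of Theorem~\ref{thm:main}. Both parts rely on the fact that, in a balanced game, gaps can be shrunk without making estimation easier.

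For $\mu\in\Delta_\Z$ and $\kappa\in(0,1]$, let $\mu^\circ=\sum_z\mu(z)\mu_z^\circ$ and $\mu^{(\kappa)}=\kappa\mu+(1-\kappa)\mu^\circ$. By convexity, all comparators have zero gap under $\mu^\circ$. Hence, for all $\pi\in\Pi$ and $p\in\Delta_\A$,
\begin{equation}\label{eq:shrink}
\mu^{(\kappa)}\ge\frac\mu2,\qquad g_{\mu^{(\kappa)}}(\pi)\le\kappa g_\mu(\pi),\qquad
\ip{r_\pi-r_p}{\mu^{(\kappa)}}\ge\kappa\ip{r_\pi-r_p}{\mu}.
\end{equation}

\begin{lemma}\label{lem:scale}
Suppose that Definition~\ref{def:cov} holds with $c\beta_t(\pi)$ in place of $\beta_t(\pi)$, for some $c\ge1$. Then for every $\kappa\in(0,1]$ it also holds with the bounds in \eqref{eq:cost} and \eqref{eq:cover} replaced by
\[
\frac{B(\pi)}{\kappa}\qquad\text{and}\qquad 2c\Bigl(B(\pi)+\kappa\sum_{s\le t}g_{\mu_s}(\pi)\Bigr),
\]
respectively. In particular, $2cB$ is coverable.
\end{lemma}
\begin{proof}
Given $(\mu_s)$, use the policies and baselines of the scenario $(\mu_s^{(\kappa)})$. The first bound follows from \eqref{eq:shrink}. For the second, write $\mu_s^{(\kappa)}=(\mu_s+\omega_s)/2$ with $\omega_s\in\Delta_\Z$, and use the alternative $(\mu'_s+\omega_s)/2$. It differs from $\mu_s^{(\kappa)}$ by $(\mu'_s-\mu_s)/2$. By joint convexity, its squared Hellinger distance from $\mu_s^{(\kappa)}$ is at most $H_{p_s}(\mu'_s,\mu_s)$. The second bound now follows from the gap inequality in \eqref{eq:shrink}. For the last claim, take $\kappa=1/(2c)$.
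\end{proof}

We also need a partition of the rounds of a scenario. The sequence $\beta_t^*=\min_\pi\beta_t(\pi)\ge1$ is nondecreasing. Its \emph{epochs} are the nonempty intervals $T_j=\{s:2^j\le\beta_s^*<2^{j+1}\}$. Let $t_j$ be the last round of $T_j$, and let the \emph{leader} $\pi^j$ minimize $\beta_{t_j}$. If $T_j$ meets $[t]$, then
\begin{equation}\label{eq:leader}
\beta_{t_j}(\pi^j)<2^{j+1}\le2\beta_t(\pi)\qquad\text{for all }\pi\in\Pi .
\end{equation}

\subsection{The proof of Theorem~\ref{thm:main}(i)}
Fix a learner that achieves $B$, and fix a scenario. Let $\PP$ and $\E$ refer to the interaction in which the outcomes $Z_s\sim\mu_s$ are independent. We take $p_s=\E[\pi_s]$. The first step shows that, for each comparator separately, most runs of the learner are safe against all changes that are hard to detect.

\begin{lemma}\label{lem:safe}
The policies $p_s$ satisfy \eqref{eq:cost}. Moreover, for each $\pi$ and $t$ there is an event $E_{\pi,t}$ with $\PP(E_{\pi,t})\ge3/4$ such that every deterministic sequence $(\mu'_s)$ with $\sum_{s\le t}H_{p_s}(\mu'_s,\mu_s)\le1$ satisfies
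\[
\E\Bigl[\one_{E_{\pi,t}}\sum_{s\le t}\ip{r_\pi-r_{\pi_s}}{\mu'_s-\mu_s}_+\Bigr]\le648\,\beta_t(\pi).
\]
\end{lemma}
\begin{proof}
After round $t$, any adversary can switch to a distribution under which all comparators have zero gap. The remaining rounds then contribute nonnegative expected regret. So the expected regret in the first $t$ rounds is also at most $B(\pi)$, against every adversary. Applied to the scenario itself, this gives \eqref{eq:cost}.

Let $\beta=\beta_t(\pi)$ and consider the following adversary. In round $s$ it computes $\pi_s$ from the history and draws $Z_s$ from a maximizer $\mu_s^*$ of
\[
\mu'\mapsto\ip{r_\pi-r_{\pi_s}}{\mu'-\mu_s}-640\beta\,H_{\pi_s}(\mu',\mu_s).
\]
Put $d_s=\ip{r_\pi-r_{\pi_s}}{\mu^*_s-\mu_s}$ and $h_s=H_{\pi_s}(\mu_s^*,\mu_s)$. Once the running sum of the $d_s$ reaches $8\beta$, the adversary uses $\mu_s^*=\mu_s$ in all later rounds. Let $\PP'$ and $\E'$ refer to this interaction.

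The variables $d_s$, $h_s$ and $M=\sum_{s\le t}d_s$ are functions of the actions and signals, so they are also defined under $\PP$. The maximum above is nonnegative, which gives $0\le640\beta h_s\le d_s\le2$. Therefore, on every history,
\[
M\le8\beta+2\le10\beta\qquad\text{and}\qquad\sum_{s\le t}h_s\le\frac1{64}.
\]
Under $\PP'$, the conditional expected regret in round $s$ is $d_s+g_{\mu_s}(\pi_s)-g_{\mu_s}(\pi)\ge d_s-g_{\mu_s}(\pi)$. Hence $\E'[M]\le\beta$. Since $M\ge0$, Markov's inequality gives $\PP'(M\ge8\beta)\le1/8$.

To transfer this bound to $\PP$, let $\lambda_s=\Phi(Y_s|A_s,\mu^*_s)/\Phi(Y_s|A_s,\mu_s)$. Under $\PP$, the conditional mean of $\sqrt{\lambda_s}$ given the earlier actions and signals is $1-h_s/2$. Thus
\[
1=\E\Bigl[\prod_{s\le t}\frac{\sqrt{\lambda_s}}{1-h_s/2}\Bigr]\le\frac{\E\bigl[\prod_{s\le t}\sqrt{\lambda_s}\bigr]}{1-1/128}.
\]
The squared Hellinger distance between the two laws of the actions and signals up to round $t$ is $2-2\E[\prod_{s\le t}\sqrt{\lambda_s}]\le1/64$. Their total variation distance is therefore at most $1/8$, and the event $E_{\pi,t}=\{M<8\beta\}$ has $\PP$-probability at least $3/4$.

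On this event, every $\mu_s^*$ with $s\le t$ is a maximizer, so
\[
\ip{r_\pi-r_{\pi_s}}{\mu'_s-\mu_s}_+\le d_s+640\beta\,H_{\pi_s}(\mu'_s,\mu_s).
\]
Summing over $s$ and using $\E[H_{\pi_s}(\mu'_s,\mu_s)]=H_{p_s}(\mu'_s,\mu_s)$ proves the lemma.
\end{proof}

The intersection of the events $E_{\pi,t}$ over all comparators may be empty, so we cannot simply select one good run. However, any two of them intersect with probability at least $1/2$, and this suffices to construct common baselines. Write $E_j=E_{\pi^j,t_j}$ and define
\[
b_s=r_{\pi^j}-2\,\E\bigl[\one_{E_j}(r_{\pi^j}-r_{\pi_s})\bigr]\qquad\text{for }s\in T_j .
\]
This is a convex combination of $r_{\pi^j}$ and vectors of the form $2r_{\pi_s}-r_{\pi^j}$, so it lies in $[-1,2]^\Z$.

Fix $\pi$ and $t$. Put $E=E_{\pi,t}$ and $w_j=\one_{E\cap E_j}/\PP(E\cap E_j)$. Since $\E[w_j]=1$, for $s\in T_j$ we have
\begin{equation}\label{eq:baseline}
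r_\pi-b_s=\E\bigl[w_j\,(r_\pi-r_{\pi_s})\bigr]+\E\bigl[(2\cdot\one_{E_j}-w_j)(r_{\pi^j}-r_{\pi_s})\bigr].
\end{equation}
The weights satisfy $0\le w_j\le2\cdot\one_E$ and $0\le2\cdot\one_{E_j}-w_j\le2\cdot\one_{E_j}$.

Take $(\mu'_s)$ with $\sum_{s\le t}H_{p_s}(\mu'_s,\mu_s)\le1$, and set $\mu'_s=\mu_s$ for $s>t$. Pair \eqref{eq:baseline} with $\mu'_s-\mu_s$, bound each inner product on the right by its positive part, and sum over $s\le t$. Lemma~\ref{lem:safe} and \eqref{eq:leader} give
\[
\sum_{s\le t}\ip{r_\pi-b_s}{\mu'_s-\mu_s}\le1296\Bigl(\beta_t(\pi)+\sum_{j\ge0:\,2^j\le\beta_t(\pi)}2^{j+1}\Bigr)\le6480\,\beta_t(\pi).
\]
By Lemma~\ref{lem:scale}, the target $12960\,B$ is coverable. \qed

\subsection{The proof of Theorem~\ref{thm:main}(ii)}
We show that the algorithm is well defined, that its promises are nearly kept, and that the accumulated loads stay small.

\begin{lemma}\label{lem:minimax}
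The distribution $\xi_t$ in Algorithm~\ref{alg} exists in every round.
\end{lemma}
\begin{proof}
We drop the index $t$. We must show that the convex hull of the vectors $F\in\mathbb R^{\Pi\times\Z}$ of all plans meets the nonpositive orthant. By the separating hyperplane theorem, it suffices to find, for each $\nu\in\Delta_{\Pi\times\Z}$, a plan with $\E_\nu[F(\pi,z)]<0$.

Let $\mu^\pi$ be the conditional law of $z$ given $\pi$ under $\nu$, chosen arbitrarily if $\pi$ has probability zero. Let $\bar\mu=\sum_\pi q(\pi)\mu^\pi$. We use the forecast $\mu=\E_\nu[\mu^\pi]$ and the update rule
\[
u(\pi|a,y)=\Bigl(1-\frac1{2n}\Bigr)\frac{q(\pi)\Phi(y|a,\mu^\pi)}{\Phi(y|a,\bar\mu)}+\frac1{2nN}.
\]
If $\Phi(y|a,\bar\mu)=0$, we let $u(\cdot|a,y)$ be uniform. Such signals have probability zero under every $\mu^\pi$, because $q>0$.

Write $p=p^\mu$, $b=b^\mu$, $\rho=\rho^\mu$ and $h(\pi)=H_p(\mu^\pi,\bar\mu)$. Using $\rho\ge\alpha p$ and $(1-x)^{-1/2}\le1+x$ for $x\in[0,1/2]$, we get
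\[
\sum_{a,y}\rho(a)\Phi(y|a,\mu^\pi)\sqrt{\frac{q(\pi)}{u(\pi|a,y)}}
\le\Bigl(1+\frac1{2n}\Bigr)\Bigl(1-\frac{H_\rho(\mu^\pi,\bar\mu)}2\Bigr)<1+\frac1n-\frac{\alpha h(\pi)}2 .
\]
By the definition of $\Gamma$, it remains to choose $\sigma$ so that
\begin{equation}\label{eq:need}
\E_\nu\bigl[r(\pi,z)-r(\rho,z)-U(\pi)\bigr]\le24\,\E_\nu\bigl[(\gamma(\pi)+W)h(\pi)\bigr].
\end{equation}

If $\E_\nu[\gamma(\pi)]>2W$, take $\sigma=1$. Rewards and gaps lie in $[0,1]$ and loads are nonnegative, so the left side of \eqref{eq:need} is at most $2-2(\E_\nu[\gamma(\pi)]/W-1)<0$.

Otherwise take $\sigma=0$. Since $\E_\nu[\mu^\pi-\mu]=0$ and $g_\mu(\rho)=\alpha g_\mu(p)$,
\begin{align*}
\E_\nu\bigl[r(\pi,z)-r(\rho,z)+g_\mu(\pi)\bigr]
&=\alpha g_\mu(p)+\E_\nu\bigl[\ip{r_\pi-b}{\mu^\pi-\mu}\bigr]\\
&\le\E_\nu\Bigl[\frac\alpha\eps\gamma(\pi)\ell^\mu(\pi)+6\gamma(\pi)H_p(\mu^\pi,\mu)\Bigr],
\end{align*}
where the inequality uses \eqref{eq:load} and $\alpha/\eps\ge6$. The triangle inequality and convexity give
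\[
H_p(\mu^\pi,\mu)\le2h(\pi)+2H_p(\mu,\bar\mu)\le2h(\pi)+2\E_\nu[h].
\]
So the left side of \eqref{eq:need} is at most $12\E_\nu[\gamma h]+12\E_\nu[\gamma]\,\E_\nu[h]$. As $\E_\nu[\gamma]\le2W$, this proves \eqref{eq:need}.
\end{proof}

Let $X_t(\pi)=r(\pi,Z_t)-r(\pi_t,Z_t)-\E_{\xi_t}[U_t(\pi)]$ be the amount by which the regret in round $t$ exceeds the promise.

\begin{lemma}\label{lem:promise}
With probability at least $1-\delta$, we have $\sum_{t=1}^nX_t(\pi)\le D(\gamma_n(\pi)+W_n)$ for all $\pi$.
\end{lemma}
\begin{proof}
Let $\E_t$ condition on the past and on $Z_t$. The belief $q_{t+1}$ is the average of $u(\cdot|A_t,Y_t)$ under $\xi_t$ reweighted by $\rho_t^\mu(A_t)/\pi_t(A_t)$. Convexity of $x\mapsto x^{-1/2}$ and the inequality $\E_{\xi_t}[F_t(\pi,Z_t)]\le0$ therefore give
\[
\E_t\left[\sqrt{\frac{q_t(\pi)}{q_{t+1}(\pi)}}\right]\le1+\frac1n-\frac{X_t(\pi)}{\Gamma_t(\pi)}\le\exp\Bigl(\frac1n-\frac{X_t(\pi)}{\Gamma_t(\pi)}\Bigr).
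\]
Iterating from round $n$ back to any round $s$ yields
\[
\E\left[\sqrt{\frac{q_s(\pi)}{q_{n+1}(\pi)}}\,\exp\Bigl(\sum_{t=s}^n\frac{X_t(\pi)}{\Gamma_t(\pi)}\Bigr)\right]\le e .
\]
We have $q_s(\pi)\ge1/(2nN)$ and $q_{n+1}(\pi)\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\sum_{t=s}^n\frac{X_t(\pi)}{\Gamma_t(\pi)}\le1+\ln\frac{nN}\delta+\frac12\ln(2nN)\le2L\qquad\text{for all }s\text{ and }\pi .
\]
The prices $\Gamma_t(\pi)$ are nondecreasing in $t$. With $\Gamma_0=0$, summation by parts gives
\[
\sum_{t=1}^nX_t(\pi)=\sum_{s=1}^n\bigl(\Gamma_s(\pi)-\Gamma_{s-1}(\pi)\bigr)\sum_{t=s}^n\frac{X_t(\pi)}{\Gamma_t(\pi)}\le2L\,\Gamma_n(\pi)=D(\gamma_n(\pi)+W_n).\qedhere
\]
\end{proof}

Coverability is used only in the next lemma. We apply it in hindsight, to the scenario formed by the algorithm's own forecasts.

\begin{lemma}\label{lem:load}
If $B$ is coverable, then $\Lambda_{n+1}(\pi)\le16L^2$ for all $\pi$, on every run.
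\end{lemma}
\begin{proof}
Fix a run and let $\mu_s=\E_{\xi_s}[\mu]$. Let $(p_s,b_s)$ be given by Lemma~\ref{lem:scale} for this scenario, with $c=1$ and $\kappa=\eps$. We have
\[
\E_{\xi_s}[g_\mu(p_s)]=\E_{\xi_s}[g_\mu(\pi)]+\ip{r_\pi-r_{p_s}}{\mu_s}\qquad\text{and}\qquad g_{\mu_s}(\pi)\le\E_{\xi_s}[g_\mu(\pi)].
\]
Consequently, for all $t$, $\pi$ and $(\mu'_s)$,
\begin{align}
\eps\sum_{s\le t}\E_{\xi_s}[g_\mu(p_s)]&\le\gamma_{t+1}(\pi),\label{eq:off1}\\
\sum_{s\le t}\ip{r_\pi-b_s}{\mu'_s-\mu_s}&\le2\gamma_{t+1}(\pi)\max\Bigl\{1,\sum_{s\le t}H_{p_s}(\mu'_s,\mu_s)\Bigr\}.\label{eq:off2}
\end{align}
To obtain \eqref{eq:off2} when the Hellinger sum exceeds one, divide each $\mu'_s-\mu_s$ by that sum and use convexity.

We first bound the loads of this hindsight schedule. Fix $\pi$. Since $B(\pi)\le\gamma_s(\pi)\le nB(\pi)$ for $s\le n$, the rounds split into at most $L$ intervals, on each of which $\gamma\le\gamma_s(\pi)<2\gamma$ for some $\gamma\ge1$. Let $T$ be such an interval, with last round $t$. Then $\gamma_{t+1}(\pi)\le3\gamma$. By \eqref{eq:off1}, the first term of \eqref{eq:load} contributes at most $3$ to $\sum_{s\in T}\E_{\xi_s}[\ell_s(\pi;\mu,p_s,b_s)]$.

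For the second term, choose a maximizer $\mu'$ in \eqref{eq:load} for each $s\in T$ and each plan in the support of $\xi_s$. Every maximizer has $\ip{r_\pi-b_s}{\mu'-\mu}\ge0$. Set $\mu'_s=\E_{\xi_s}[\mu']$ for $s\in T$ and $\mu'_s=\mu_s$ otherwise. By joint convexity,
\[
I:=\sum_{s\in T}\E_{\xi_s}[H_{p_s}(\mu',\mu)]\ge\sum_{s\le t}H_{p_s}(\mu'_s,\mu_s).
\]
By \eqref{eq:off2}, the second term therefore contributes at most
\[
\frac1{6\gamma}\sum_{s\le t}\ip{r_\pi-b_s}{\mu'_s-\mu_s}-I\le\max\{1,I\}-I\le1 .
\]
Summing over the intervals gives $\sum_{s=1}^n\E_{\xi_s}[\ell_s(\pi;\mu,p_s,b_s)]\le4L$ for every $\pi$.

We now compare the algorithm with this schedule. Let $\Psi_t=\sum_\pi e^{\eta\Lambda_t(\pi)}$. Using $e^x\le1+2x$ on $[0,1]$, then the minimality of $(p_t^\mu,b_t^\mu)$, and then $\Lambda_t\le\Lambda_{n+1}$, we get
\[
\Psi_{t+1}-\Psi_t\le2\eta\sum_\pi e^{\eta\Lambda_t(\pi)}\E_{\xi_t}[\ell_t^\mu(\pi)]\le2\eta\sum_\pi e^{\eta\Lambda_{n+1}(\pi)}\E_{\xi_t}[\ell_t(\pi;\mu,p_t,b_t)].
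\]
Summing over $t$ yields $\Psi_{n+1}-N\le8\eta L\Psi_{n+1}=\Psi_{n+1}/2$. Hence $\Lambda_{n+1}(\pi)\le\ln(2N)/\eta\le16L^2$.
\end{proof}

It remains to add up the promises. Fix $\pi$, and write $G=\sum_t\E_{\xi_t}[g_\mu(\pi)]$ and $\gamma=\gamma_{n+1}(\pi)=B(\pi)+\eps G$. By Lemma~\ref{lem:load}, the load terms of the promises sum to at most $16L^2\alpha\gamma/\eps=\gamma/(2\eps)$.

For the last terms of the promises, recall that $2\E_{\xi_t}[\sigma]=D(W_{t+1}-W_t)$ and $W_{n+1}\le n+1$. Since $x\le2\ln(1+x)$ on $[0,1]$, we have $\sum_t(W_{t+1}-W_t)/W_t\le2\ln W_{n+1}\le2L$. Therefore
\[
\sum_{t=1}^n\E_{\xi_t}[U_t(\pi)]\le-G+\frac{\gamma}{2\eps}+2DL\gamma-D(W_{n+1}-1).
\]
When we add the bound of Lemma~\ref{lem:promise}, the wealth cancels. Using $\gamma\ge1$, $L\ge2$ and $3DL=1/(2\eps)$, we conclude that
\[
\Reg(\pi)\le-G+\frac\gamma{2\eps}+2DL\gamma+D\gamma+D\le-G+\frac\gamma\eps=\frac{B(\pi)}{\eps}=18432\,L^4B(\pi).
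\]
This completes the proof. \qed

\section{Conclusion}
We have determined the Pareto regret frontier of every balanced game up to logarithmic factors, by reducing it to a non-interactive problem of choosing behavior policies. The factor $L^4$ is unlikely to be optimal. It matters most when $\Pi$ is exponentially large, since it is then polynomial in the dimension of the class. Our algorithm also solves a minimax problem over all comparators and outcomes in each round, and we make no claim about its computational efficiency.

The scope of the theorem leaves three questions open. First, our lower bound uses an adaptive adversary to make the gains $d_s$ nonnegative, so more targets may be achievable in expectation against oblivious adversaries. Second, balance is used only to stop the game early and to shrink gaps through \eqref{eq:shrink}. Without it, the constant in front of the gaps in \eqref{eq:cover} can no longer be adjusted freely, and we do not have a matching criterion. Third, our framework treats whatever is unknown about the environment as adversarial. An extension that takes advantage of a behavior policy or transition kernel being unknown but fixed would connect the characterization directly to offline reinforcement learning.

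\appendix

\section{The proof of Theorem~\ref{thm:explicit}}\label{app:explicit}
We use two standard facts about Bernoulli laws with means $x$ and $x'$. Their squared Hellinger distance is at least $(x-x')^2$. It is at most $(x-x')^2/(x(1-x))$, and hence at most $\frac{16}3(x-x')^2$ when $x\in[1/4,3/4]$.

\subsection{Necessity}
Let $B$ be achievable, fix $\mu$, and put $\kappa=1/5184$. Choose $\tilde\mu$ such that $r(a,\tilde\mu)=\frac12+\kappa(r(a,\mu)-\frac12)$ for all $a$. In a graph game, we take the product distribution with these means. In a linear game, we take any distribution with mean $\kappa\theta$, where $\theta$ is the mean of $\mu$. In both cases $g_{\tilde\mu}=\kappa g_\mu$.

Apply Lemma~\ref{lem:safe} to the constant scenario $\tilde\mu$, and let $p=\frac1n\sum_sp_s$. The final budgets of this scenario are $\kappa\beta(\pi)$, where $\beta(\pi)=B(\pi)/\kappa+ng_\mu(\pi)$. Inequality \eqref{eq:cost} gives $ng_\mu(p)\le\beta(\pi)$, which is the first half of \eqref{eq:design} for the target $B/\kappa$.

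Now fix $\pi\ne\pi'$. We construct $\mu^+,\mu^-\in\Delta_\Z$ such that
\[
r(\cdot,\mu^+)+r(\cdot,\mu^-)=2r(\cdot,\tilde\mu),\qquad H_p(\mu^\pm,\tilde\mu)\le\frac1n,\qquad
\ip{r_\pi-r_{\pi'}}{\mu^+-\tilde\mu}=\frac14\sqrt{\frac{C_p(\pi,\pi')}n}.
\]
In a graph game, let $k$ attain the maximum in $C_p(\pi,\pi')$, and shift the mean of coordinate $k$ by $\pm\frac14(no_p(k)+1)^{-1/2}$. In a linear game, let $v$ attain the maximum, and take distributions with means $\kappa\theta\pm\frac12(nv^{\mathsf T}V(p)v+1)^{-1/2}v\in\Theta$. The first property is immediate, and the second follows from the Bernoulli upper bound. The third holds after exchanging $\mu^+$ and $\mu^-$ if necessary.

By the first property, in every round
\[
\ip{r_\pi-r_{\pi'}}{\mu^+-\tilde\mu}=\ip{r_\pi-r_{\pi_s}}{\mu^+-\tilde\mu}+\ip{r_{\pi'}-r_{\pi_s}}{\mu^--\tilde\mu}.
\]
Sum over $s$, multiply by the indicator of $E_{\pi,n}\cap E_{\pi',n}$, and take expectations. This event has probability at least $1/2$, so Lemma~\ref{lem:safe} yields
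\[
\tfrac18\sqrt{nC_p(\pi,\pi')}\le648\,\kappa\,\bigl(\beta(\pi)+\beta(\pi')\bigr).
\]
Since $8\cdot648\,\kappa=1$, this is the second half of \eqref{eq:design}. \qed

\subsection{Sufficiency}
We use two properties of the coverage ratio. First, if $p\ge wp'$ with $w\in(0,1]$, then $C_p\le C_{p'}/w$. This is clear from the definitions. Second,
\begin{equation}\label{eq:ratio}
\ip{r_\pi-r_{\pi'}}{\mu'-\mu}^2\le4\,C_p(\pi,\pi')\bigl(H_p(\mu',\mu)+1/n\bigr).
\end{equation}
To see this in a graph game, let $v_k=r(k,\mu')-r(k,\mu)$. Data processing gives $H_p(\mu',\mu)\ge o_p(k)v_k^2$. Together with $v_k^2\le1$, this implies $v_k^2\le(H_p(\mu',\mu)+1/n)/(o_p(k)+1/n)$, and \eqref{eq:ratio} follows. In a linear game, let $v\in\Theta$ be half the difference between the means of $\mu'$ and $\mu$. The left side of \eqref{eq:ratio} is then $\ip{x_\pi-x_{\pi'}}{v}^2$, while $H_p(\mu',\mu)\ge v^{\mathsf T}V(p)v$.

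Let $m=\lceil\log_2n\rceil+1$ and fix $\mu$. For each $\kappa\in\{1,2^{-1},\dots,2^{1-m}\}$, let $p_\kappa$ satisfy \eqref{eq:design} for $\mu^{(\kappa)}$. Let $p$ be the mixture that gives weight $\kappa/m$ to each $p_\kappa$ and the remaining weight to $a_\mu$. By \eqref{eq:shrink}, we have $\kappa\ip{r_\pi-r_{p_\kappa}}{\mu}\le B(\pi)/n$ for each $\kappa$. Hence
\begin{equation}\label{eq:cheap}
\ip{r_\pi-r_p}{\mu}\le B(\pi)/n .
\end{equation}

For a pair $\pi,\pi'$, write $S=B(\pi)+B(\pi')\ge2$ and $\bar g=g_\mu(\pi)+g_\mu(\pi')\le2$. Take the largest $\kappa$ in the grid with $\kappa n\bar g\le S$. It exists because $2^{1-m}\le1/n$, and it satisfies $1/\kappa\le1+2n\bar g/S$. Therefore
\begin{equation}\label{eq:mix}
C_p(\pi,\pi')\le\frac m\kappa\cdot\frac{(S+\kappa n\bar g)^2}{n}\le4mS\Bigl(\frac Sn+2\bar g\Bigr).
\end{equation}

Given a scenario, let $p_s$ be this mixture for $\mu_s$, and let $b_s=r_{\pi^j}$ on epoch $T_j$. Condition \eqref{eq:cost} follows from \eqref{eq:cheap}. Summing \eqref{eq:mix} gives, for all $t$, $\pi$ and $\pi'$,
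\[
\sum_{s\le t}C_{p_s}(\pi,\pi')\le8m\bigl(\beta_t(\pi)+\beta_t(\pi')\bigr)^2 .
\]
Fix $\pi$, $t$ and $(\mu'_s)$ with $\sum_{s\le t}H_{p_s}(\mu'_s,\mu_s)\le1$. Let $I_j=\sum_{s\in T_j\cap[t]}(H_{p_s}(\mu'_s,\mu_s)+1/n)$, so that $\sum_jI_j\le2$. For each epoch that meets $[t]$, apply the last display with $\pi'=\pi^j$ at time $\min\{t,t_j\}$. By \eqref{eq:ratio}, the Cauchy--Schwarz inequality and \eqref{eq:leader},
\[
\sum_{s\in T_j\cap[t]}\ip{r_\pi-b_s}{\mu'_s-\mu_s}\le6\sqrt{8m}\;\beta_t(\pi)\sqrt{I_j}.
\]
Since $\beta_n^*\le n\beta_1^*$, there are at most $m+2$ epochs, and so $\sum_j\sqrt{I_j}\le\sqrt{2(m+2)}$. Thus \eqref{eq:cover} holds with the bound $24(m+1)\beta_t(\pi)$. By Lemma~\ref{lem:scale}, the target $48(m+1)B$ is coverable. \qed

\section{The proof of Corollary~\ref{cor:hybrid}}\label{app:hybrid}
This is a graph game with $\max\{p(i),\pi_B(i)\}\le o_p(i)\le p(i)+\pi_B(i)$.

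Suppose that \eqref{eq:hybrid} holds. Every $j\in\mathcal U(B)$ then has $B_j^2\ge B_jB_1\ge n$, and every other $j\ne1$ has $B_j^2\ge n/2$. Fix $\mu$, and put $\beta_i=2B_i+ng_\mu(i)$ and $\beta'=\min_{j\ne1}\beta_j\ge\sqrt{2n}$. Give mass $n/\beta_j^2$ to each $j\in\mathcal U(B)$, and mass $w=n/(\beta_1+\beta')^2\le1/2$ to arm $1$. By \eqref{eq:hybrid}, the masses on $\mathcal U(B)$ sum to at most $1/4$. We complete $p$ by giving the remaining mass to $a_\mu$.

The quantity $\sqrt{n/(o_p(i)+1/n)}$ is at most $\beta_i$ for $i\ne1$, and at most $\beta_1+\beta'$ for $i=1$. This gives the second half of \eqref{eq:design}. For the first half,
\[
ng_\mu(p)\le\sum_{j\in\mathcal U(B)}\frac n{\beta_j}+w\beta_1\le\frac{B_1}2+\min\Bigl\{\frac{\beta_1}2,\frac n{\beta'}\Bigr\}\le\min_i\beta_i ,
\]
where we used $n/\beta'\le\beta'/2$. Hence $2B$ satisfies the design condition.

Conversely, suppose that $B$ satisfies the design condition. Apply it to a distribution $\mu$ with $g_\mu(1)=0$ and $g_\mu(j)=\min\{1,B_j/n\}$ for $j\ne1$. Then $\beta(1)+\beta(j)\le3B_j$, so $p(j)+\pi_B(j)+1/n\ge n/(9B_j^2)$. For $j\in\mathcal U(5B)$ we have $\pi_B(j)+1/n<n/(25B_j^2)$, which implies both $B_j<n$ and $p(j)\ge n/(15B_j^2)$. Therefore
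\[
B_1\ge ng_\mu(p)\ge\sum_{j\in\mathcal U(5B)}\frac{n}{15B_j},
\]
and $5B$ satisfies \eqref{eq:hybrid}. \qed

\end{document}
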